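# Polynomially many routing templates per pair: a tight Θ(log n / log log n) gap to dynamic routing in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Between oblivious and dynamic routing lies the model in which every origin-destination pair has its own list of routing templates, and splits its demand among them once the traffic is known. For undirected networks and lists of polynomial size, the worst-case capacity overhead with respect to dynamic routing was known to be Ω(log n / log log n), by a result of Hajiaghayi, Kleinberg and Leighton, and O(log n), by Räcke's oblivious routing. We close this gap. Every capacitated undirected network with n nodes and m edges has lists of m·n^{o(1)} paths per pair that serve every routable demand with overhead O(log n / log log n). The lists depend on the capacities but not on the demands. It follows that Θ(log n / log log n) is also the worst-case cost gap to dynamic routing in undirected robust network design, when each pair may mix a sufficiently large polynomial number of templates.

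**Keywords:** robust network design, routing templates, oblivious routing, semi-oblivious routing, competitive ratio.

## Introduction

Let $G=(V,E)$ be a connected simple undirected network with $n$ nodes and $m$ edges, in which a unit of capacity on edge $e$ costs $c_e\ge0$. The demands $d_{st}$ of the origin-destination pairs form a vector that ranges over a polytope $\mathcal D$. Robust network design asks for a cheapest capacity vector $x$ that supports every $d\in\mathcal D$.

A *template* for the pair $(s,t)$ is a unit flow from $s$ to $t$. Under *oblivious* routing each pair always uses one template, and the design problem is solvable in polynomial time [2], [4]. Under *dynamic* routing the flows may depend arbitrarily on $d$, and the problem is coNP-hard [6]. We call $d$ *routable in* $x$ if some fractional flow serves $d$ within the capacities $x$.

Scutellà [16], [17] connects these two models by a hierarchy, in which a constant or polynomial number $h$ of alternative routings is available and each demand vector is served by one of them. The hardness reduction in [17] works with a variant where alternatives are prescribed for individual pairs, and only the extreme points of $\mathcal D$ have to be served. By convexity, the other demands can then be served by letting each pair mix its own alternatives. We study the hierarchy in which such mixing is allowed for every demand. Write $y_e^{st,i}$ for the flow that the $i$-th template of $(s,t)$ sends through $e$, in either direction, and $\Delta_h$ for the set of probability vectors of length $h$. The *pairwise* problem $(h\text{-}PRND)$ is

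$$
\begin{aligned}
\min\ & \sum_{e\in E}c_ex_e\\
\text{s.t. }& y^{st,1},\dots,y^{st,h}\ \text{are templates for }(s,t) &&\forall (s,t)\\
&\forall d\in\mathcal D\ \ \exists\,(\xi^{st}\in\Delta_h)_{(s,t)}:\quad \sum_{(s,t)}d_{st}\sum_{i=1}^h\xi_i^{st}y_e^{st,i}\le x_e &&\forall e\in E.
\end{aligned}
$$

How close does the polynomial level of this hierarchy come to dynamic routing?

Apart from useless cycles, a template decomposes into at most $m$ paths. The polynomial level therefore coincides with the *semi-oblivious routing* of Hajiaghayi, Kleinberg and Leighton [10], which has also been used in traffic engineering [12]. Given capacities $x$, a family of path lists, one per pair, is *$\alpha$-competitive* if every demand routable in $x$ can be split over the lists within the capacities $\alpha x$.

Räcke [15] proved that oblivious routing is $O(\log n)$-competitive, and the same ratio is attained by a single electrical routing [8]. This is optimal for oblivious routing [3], [13], and a logarithmic gap also occurs for the design cost [9]. For lists of polynomial size, a lower bound of $\Omega(\log n/\log\log n)$ is proved in [10]. Zuzic, Haeupler and Roeyskoe [20] showed that few paths, sampled from an oblivious routing, give a polylogarithmic ratio. To our knowledge, it has remained open whether polynomial lists can achieve $o(\log n)$ in every network.

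We prove that the lower bound of [10] has the right order. *Every undirected network with given capacities has $O(\log n/\log\log n)$-competitive lists of $m\cdot n^{o(1)}$ paths per pair* (Theorem 4.1). The lists can be sampled in polynomial time in the real-number model. The same order of magnitude follows for the worst-case cost gap of $(h\text{-}PRND)$ when $h$ is a sufficiently large polynomial. Splitting and undirectedness are used throughout. We make no claim for directed networks, or for the model of [17] in which all pairs switch template together.

The proof sends each demand through random hubs at growing distances from its endpoints. Consecutive hubs can be joined in two ways. A *guided link* imitates an optimal flow. It needs little capacity, but using it at every level would require too many paths. A *standard link* is oblivious, but using it at every level would require too much capacity. The main step shows that when standard links of many levels overload the same edges, the long links can be borrowed as *shortcuts* that skip many levels. Only a small fraction of the links then has to be guided.

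Several ingredients come from earlier work. Random intermediate nodes go back to [18], the telescoping of logarithmic volume growth to [7], and our exponential weights are in the spirit of [14]. The passage from linear costs to congestion follows [15] (see also [1]), and lists obtained by sampling appear in [20].

Section 1 collects preliminary observations and states the central proposition. Section 2 introduces hubs and links, and Section 3 introduces shortcuts. Section 4 proves the main result and its corollaries. Section 5 lists some open questions.

## 1. Preliminary observations

A *price vector* $\ell$ assigns a non-negative number to every edge. The price $\ell(P)$ of a walk counts edges with multiplicity. For a finitely supported distribution $\mathcal B$ on walks and $0<p\le1$, let

$$q(\mathcal B,p,\ell)=\min\{z:\ \Pr_{P\sim\mathcal B}[\ell(P)\le z]\ge p\}.$$

We use three standard facts.

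**(F1)** By Farkas' lemma, $d$ can be split over lists $\mathcal P_{st}$ within the capacities $x$ if and only if $\sum_{(s,t)}d_{st}\min_{P\in\mathcal P_{st}}\ell(P)\le x\cdot\ell$ for every price vector $\ell$.

**(F2)** Take $O\big(p^{-1}(m\log(2/p)+\log(1/\varepsilon))\big)$ independent samples from a finitely supported distribution on $\mathbb R^m$. With probability at least $1-\varepsilon$, they meet every closed halfspace of probability at least $p$ [5], [11].

**(F3)** Let $X$ be the unit cube or the probability simplex. Suppose that for each $b\in X$ we can produce an affine function $F_b$ with $F_b(b)\le\alpha$ and gradient norm at most $\beta$. Then we can find $b_1,\dots,b_T$, with $T$ polynomial in $\beta$ and the dimension, such that $\frac1T\sum_iF_{b_i}(b)\le\alpha+1$ for all $b\in X$. This holds because projected online gradient ascent has regret at most $(\operatorname{diam}(X)^2+\beta^2)\sqrt T$ [19].

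Running times refer to the real-number model, where arithmetic, rounding, exponentials, logarithms and random draws have unit cost. Constants hidden in $O(\cdot)$ are absolute.

By (F1) and (F2), it is enough to find fixed distributions that, for every price vector, produce a cheap walk with a probability that is not too small. We first do this in subdivided networks.

**Proposition 1.1** *Let $L$ be a sufficiently large integer. Let $H$ be obtained from a connected loopless multigraph by replacing every edge with a path of at least $L^2$ edges, and call the original nodes terminals. Suppose that $H$ has $M\ge1$ edges, all of capacity one, and that $\ln(2M)\le L$.*

*There are distributions $\mathcal B_{st}$ on walks between terminals, a number $p=\exp(-O(L^{199/200}))$ depending only on $L$, and a vector $\Lambda\ge0$ with $\sum_e\Lambda_e=O(ML/\log L)$, such that*

$$\sum_{(s,t)}d_{st}\,q(\mathcal B_{st},p,\ell)\le\Lambda\cdot\ell \tag{1}$$

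*for every routable demand $d$ between terminals and every price vector $\ell$. In time polynomial in $M$, one can compute $\Lambda$ and sample from $\mathcal B_{st}$.*

Until this proposition is proved we work in $H$. Put

$$\gamma=\Big\lfloor\frac{\log_2L}{200}\Big\rfloor,\qquad \Gamma=2^\gamma,\qquad W=\Gamma^{16},\qquad J=\lfloor 2L/\gamma\rfloor .$$

Since $L$ is large, $\Gamma$ exceeds any fixed constant that we need. Moreover $J\le L$, $\ln(L+1)\le\Gamma$ and $\Gamma^{200}\le L\le\Gamma^{201}$.

Fix $d$ and $\ell$. Decompose a feasible flow for $d$ into simple paths $Q$ with values $f_Q$, and let $\mathcal Q$ contain each of these paths in both orientations. Then $\mathcal Q$ sends at most one unit through each edge in each direction. We write $|Q|$ for the number of edges of $Q$, and $Q(0),Q(1),\dots$ for its nodes. The *top level* $\tau(Q)$ is defined by

$$\Gamma^{\tau(Q)+1}\le|Q|<\Gamma^{\tau(Q)+2}.$$

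It satisfies $0\le\tau(Q)\le J$.

The *total price* of some random walks associated with the paths of $\mathcal Q$ is the sum of their expected prices, each weighted by the corresponding $f_Q$. A quantity is *affordable* if it is at most $\Lambda'\cdot\ell$, where $\Lambda'\ge0$ **does not depend on $d$, $\mathcal Q$ or $\ell$** and $\sum_e\Lambda'_e=O(ML/\gamma)$.

Most such vectors will come from measures on paths. The *load* of a measure on an edge is the mass of the paths through that edge. Its *size* is the sum of its loads. Inequalities between measures are pointwise.

## 2. Hubs and links

For edge lengths $\lambda\ge1$, let $\operatorname{dist}_\lambda$ be the associated distance, fix a shortest path $\sigma_\lambda(u,v)$ for all $u,v$, and put $\deg_\lambda(u)=\sum_{e\ni u}\lambda_e$. For $r>0$ define

$$Z_v^\lambda(r)=\sum_w\deg(w)\,e^{-\operatorname{dist}_\lambda(v,w)/r},\qquad 
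\mu_v^{\lambda,r}(w)=\frac{\deg(w)\,e^{-\operatorname{dist}_\lambda(v,w)/r}}{Z_v^\lambda(r)}.$$

We omit $\lambda$ when all lengths are one. The function $Z_v^\lambda$ is non-decreasing, with values in $[1,2M]$. The triangle inequality gives

$$\mu_u^{\lambda,r}\le e^{2\operatorname{dist}_\lambda(u,v)/r}\,\mu_v^{\lambda,r}. \tag{2}$$

Let $\delta^\lambda(v,r)$ be the mean of $\operatorname{dist}_\lambda(v,w)/r$ for $w\sim\mu_v^{\lambda,r}$. The mean of $e^{\operatorname{dist}_\lambda(v,w)/(2r)}$ equals $Z_v^\lambda(2r)/Z_v^\lambda(r)$. By Jensen's inequality,

$$\delta^\lambda(v,r)\le2\ln\frac{Z_v^\lambda(2r)}{Z_v^\lambda(r)}. \tag{3}$$

For each *level* $j\ge0$, let $R_j$ be the set of the $\gamma$ powers of two in $[\Gamma^j,\Gamma^{j+1})$, and put

$$g_j(v)=\ln\frac{Z_v(\Gamma^{j+2})}{Z_v(\Gamma^{j-9})},\qquad \bar g_j=\sum_v\deg(v)\,g_j(v).$$

Then $g_j(v)\le L$, and by telescoping

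$$\sum_jg_j(v)\le11L,\qquad\sum_j\bar g_j\le22ML. \tag{4}$$

Suppose that $1\le\lambda\le\Gamma^9$. Then $Z_v(r/\Gamma^9)\le Z_v^\lambda(r)\le Z_v(r)$. So (3) gives, for $R=R_j$ and for $R=R_{j+1}$,

$$\max_{r\in R}\delta^\lambda(v,r)\le2g_j(v),\qquad \frac1\gamma\sum_{r\in R}\delta^\lambda(v,r)\le\frac{2g_j(v)}\gamma. \tag{5}$$

The factor $1/\gamma$ is the source of the saving of $\log\log n$.

Let $Q\in\mathcal Q$ have origin $s$. For $0\le j\le\tau(Q)$, draw independently a uniform radius $r_j\in R_j$ and then a *hub* $w_j\sim\mu_s^{r_j}$. The two orientations of a path share their radii, and their hubs are independent given the radii. A *link of level $j$* is a walk from $w_j$ to $w_{j+1}$. The *top link* joins the last hubs of the two orientations.

### Guided links

For $j<\tau(Q)$, draw $z$ uniformly from $\{0,\dots,r_{j+1}-1\}$. Let $z_1<\dots<z_k=z$ be the integers in $[0,z]$ congruent to $z$ modulo $r_j$, and draw independently $v_i\sim\mu_{Q(z_i)}^{r_j}$. The *guided link* visits $w_j,v_1,\dots,v_k,w_{j+1}$ in this order, along the paths $\sigma$.

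The top link is guided in the same way, with $j=\tau(Q)$, starting from the first node of the pair. Here $z_1,\dots,z_k$ are the integers in $[0,|Q|-1]$ that belong to a uniformly random residue class modulo $r_j$.

These links depend on $Q$. Their *blind version* does not: it draws $k$ uniformly from $\{1,\dots,\Gamma^2\}$, and $v_1,\dots,v_k$ independently from $\mu_s^{r_j}$.

**Lemma 2.1** *The total price of the initial paths $\sigma(s,w_0)$, the guided links of all levels and the top links is affordable. Given the radii and hubs, any sequence $(v_1,\dots,v_k)$ is at most $e^{3\Gamma^4}$ times as likely in a guided link as in its blind version.*

**Proof:** At most $\deg(s)$ units start at a terminal $s$, and the terminals have total degree at most $2M/L^2$. By (3), an initial path has at most $\Gamma L$ edges on average. So the initial paths are dominated by a fixed measure of size $O(M)$.

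Now fix $j$, $r=r_j$ and $r'=r_{j+1}$. Each position of $Q$ is one of the $z_i$ with probability at most $1/r$. Given the positions, put $u=Q(z_i)$. By (2), the endpoints of the piece that arrives at $v_i$ have joint law at most $e^2\mu_u^r\otimes\mu_u^r$. The same bound holds for the last piece of a top link, with $u=Q(z_k)$.

For the last piece of any other link, each position equals $z$ with probability at most $1/r'$. The endpoints then have joint law at most $e^2\mu_u^r\otimes\mu_u^{r'}$, with $u=Q(z)$.

The paths of $\mathcal Q$ that leave $u$ carry at most $\deg(u)$ units. Hence the pieces of level $j$ are dominated by the paths $\sigma$ with endpoint measure

$$2e^2\sum_u\deg(u)\Big(\frac{\mu_u^r\otimes\mu_u^r}{r}+\frac{\mu_u^r\otimes\mu_u^{r'}}{r'}\Big).$$

Averaged over the radii, this measure has size $O(\bar g_j/\gamma)$, by (5) and $r\le r'$. The first claim follows from (4).

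Finally, $1\le k\le\Gamma^2$, and each $Q(z_i)$ is within distance $\Gamma^2r$ of $s$. By (2), the ratio of the probabilities is at most $\Gamma^2(e^{2\Gamma^2})^{\Gamma^2}\le e^{3\Gamma^4}$. ∎

### Standard links

For each level $j<J$ we shall fix a distribution $\Pi_j$ on length vectors $\lambda$ with entries in $[1,\Gamma^9]$. The *standard link* of an origin $s$ draws $\lambda\sim\Pi_j$, and then independently $z\sim\mu_s^{\lambda,r_j}$ and $z'\sim\mu_s^{\lambda,r_{j+1}}$. It is the concatenation of

$$\sigma(w_j,z),\qquad\sigma_\lambda(z,z'),\qquad\sigma(z',w_{j+1}).$$

The middle path is its *trunk*. The law of the trunk depends only on $s$ and $j$, and it is defined for every node $s$. We say that level $j$ is *tame at $s$* if $g_j(s)\le\Gamma^6$.

We shall also fix an edge set $E_j$. The *core* of a trunk is the set of its edges that lie in $E_j$, provided that the trunk has at least $\Gamma^j$ edges. Otherwise the core is empty. The random lengths serve to keep the cores of a single level from concentrating on an edge.

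**Lemma 2.2** *There are distributions $\Pi_j$, sets $E_j$ and measures $\nu_j$ on paths with at least one edge, all depending only on $H$ and $L$, with the following properties.*

*(a) Take the standard links of all $Q\in\mathcal Q$, at all levels $j<\tau(Q)$ that are tame at the origin. Their total price outside the cores is affordable.*

*(b) For each $j$, the cores of the links of level $j$ in (a) put expected flow at most $\Gamma^{15}$ on each edge.*

*(c) For each path $\pi$ with at least one edge,*

$$\sum_{Q:\,\tau(Q)>j}f_Q\Pr[\text{the level-}j\text{ trunk of }Q\text{ is }\pi]\le\nu_j(\pi).$$

*The measure $\nu=\sum_j\nu_j$ has size $O(\Gamma^{11}LM)$.*

*(d) If $\operatorname{dist}(s,s')\le\Gamma^{j-9}$, the level-$j$ trunk law of $s$ is at most $e^4$ times that of $s'$.*

*(e) The number of edges of the level-$j$ trunk of $s$, and the largest distance from $s$ to one of its nodes, both have mean at most $3\Gamma^{j+2}g_j(s)$.*

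**Proof:** Properties (d) and (e) hold for any $\Pi_j$. The first follows from (2). Both quantities in (e) are at most $2\operatorname{dist}_\lambda(s,z)+\operatorname{dist}_\lambda(s,z')$, so (e) follows from (5).

We next record a charging inequality. Let $\mathcal Q'\subseteq\mathcal Q$ consist of paths with at least $r$ edges, and let $U$ contain every node within $\lambda$-distance $r$ of one of their origins. Let $P_v$ be distributions such that $P_s\le e^4P_u$ whenever $\operatorname{dist}_\lambda(s,u)\le r$. Then

$$\sum_{Q\in\mathcal Q'}f_QP_{Q(0)}\le\frac{e^4}r\sum_{u\in U}\deg_\lambda(u)P_u. \tag{6}$$

Indeed, the edges of $Q$ that start less than $r$ from its origin, measured by $\lambda$ along $Q$, have total length at least $r$. Average $P_{Q(0)}\le e^4P_u$ over their initial nodes $u$, with weights $\lambda_e$. Then sum over $Q$, recalling that each edge carries at most one unit in each direction.

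Fix $j$ and $b\in[0,1]^{E(H)}$. Put $\lambda=1+\Gamma^8b$ and $|b|=\sum_eb_e$, so that $\sum_e\lambda_e=M+\Gamma^8|b|$. Let $U(r)$ be the set of nodes within $\lambda$-distance $r$ of a node at which $j$ is tame.

*Side pieces.* For the first piece of the tame links, apply (6) with $r=r_j$, $U=U(r)$ and $P_u=\mu_u^r\otimes\mu_u^{\lambda,r}$. Let $\eta(u,r)$ be the mean number of edges of this piece under $P_u$, divided by $r$. By (5), its average over $r$ is at most $4g_j(u)/\gamma$. For $u\in U(r)$, comparison with a tame node also gives $\eta(u,r)\le4e^4\Gamma^6$.

Use the first estimate for the part $\deg(u)$ of $\deg_\lambda(u)$, and the second for the remainder. Treat the last piece likewise, with $r=r_{j+1}$. After averaging over the radii, the side pieces are dominated by a measure of size

$$O(\bar g_j/\gamma+\Gamma^{14}|b|). \tag{7}$$

*Trunks.* Apply (6) with $r=\Gamma^j$ and $U=U(r)$, taking for $P_u$ the trunk law of $u$ given $\lambda$. This dominates the tame trunks by a measure $\psi_b$ of mass $O(\Gamma^{-j}\sum_e\lambda_e)$. For $u\in U(r)$, comparison with a tame node shows that the trunk has mean $\lambda$-length $O(\Gamma^{j+8})$. As $b_e\le\Gamma^{-8}\lambda_e$, we obtain

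$$\sum_eb_e\operatorname{load}_e(\psi_b)=O(M+\Gamma^8|b|). \tag{8}$$

By the bound on the mass, the part of $\psi_b$ on paths with fewer than $\Gamma^j$ edges has size $O(M+\Gamma^8|b|)$. Let $Y_b$ be this size plus the size in (7).

*Averaging.* Define

$$F_b(b')=Y_b+\sum_eb'_e\Big(\operatorname{load}_e(\psi_b)-\tfrac12\Gamma^{15}\Big).$$

By (7) and (8), $F_b(b)\le O(M+\bar g_j/\gamma)$, since the negative term absorbs all multiples of $|b|$. Apply (F3), and let $\Pi_j$ be uniform on the resulting length vectors. Let $Y$ and $\psi$ be the corresponding averages of $Y_b$ and $\psi_b$. Maximizing over $b'$ gives

$$Y+\sum_e\max\Big\{0,\ \operatorname{load}_e(\psi)-\tfrac12\Gamma^{15}\Big\}=O(M+\bar g_j/\gamma).$$

Put $E_j=\{e:\operatorname{load}_e(\psi)\le\Gamma^{15}\}$, which gives (b). The total load of $\psi$ outside $E_j$ is at most twice the last sum. So everything outside the cores is dominated by a fixed load vector of sum $O(M+\bar g_j/\gamma)$. Summing over $j$ and using (4) proves (a).

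For (c), apply (6) to the trunks with $U$ the set of all nodes, average over $\Pi_j$, and discard the paths without edges. Since $\deg_\lambda\le\Gamma^9\deg$, property (e) bounds the size of the resulting measure $\nu_j$ by $O(\Gamma^{11}\bar g_j)$. ∎

## 3. Shortcuts

Only the cores remain to be paid for. Give each node the weight

$$\omega(u)=\deg(u)+\sum_{\pi\ni u}\nu(\pi),$$

and let $\operatorname{vol}(v,r)$ be the weight of the nodes within distance $r$ of $v$. By Lemma 2.2(c), both the size of $\nu$ and $\sum_u\omega(u)$ are at most $\Gamma^{12}LM$.

Put $N=\lceil L/W^3\rceil\le2L/W^3$. By (4), there is $\kappa\in\{0,\dots,N-1\}$ such that

$$\sum_{i\equiv\kappa\ (\mathrm{mod}\ N)}\ \sum_u\omega(u)g_i(u)\le11W^3\Gamma^{12}LM. \tag{9}$$

Starting at $\kappa$, divide the levels into consecutive *blocks* of $N$ levels. Group these into *windows* of $W$ blocks, and the windows into *epochs* of $W$ windows. The *end* of an interval of levels is its last level plus one. We keep only the epochs with end at most $J$, so there are at most $W$ epochs, $W^2$ windows and $W^3$ blocks. None of this depends on $d$ or $\ell$.

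Put $a=1000$, so that $\Gamma^a\ge L^4$, and put $\theta=e^{\Gamma^6N}$. In a block with end $i$, a level $j$ is *inner* if $i-N+a\le j\le i-a$. The block is *smooth at $s$* if

$$\operatorname{vol}(s,6\Gamma^i)\le\theta\operatorname{vol}(s,\Gamma^{i-N}).$$

### Regular links

The following notation refers to one epoch. The epoch is *complete* for $Q$ if its end is at most $\tau(Q)$. Let $f(s)$ be the total value of the paths with origin $s$ for which it is complete.

Let $\varphi_j(s)$ be the mean price of the level-$j$ core of $s$. Let $S(s)$ be the sum of these means over the epoch, and $S_j(s)$ their sum over the levels of the epoch that are at least $j$.

A standard link of $s$ at a tame level $j$ of the epoch is *minor* if $S_j(s)\le S(s)/W$. It is *regular* if all of the following hold:

1. the level $j$ is inner and $S_{j+a}(s)>S(s)/W$;
2. its trunk lies within distance $L^3\Gamma^j$ of $s$;
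3. its core has price at most $S(s)/W^9$.

Let $p_j(s,e)$ be the probability that the link is regular and that its core contains $e$. By Lemma 2.2(b),

$$\rho_j(e):=\sum_sf(s)\,p_j(s,e)\le\Gamma^{15}. \tag{10}$$

The next lemma shows that a regular core is cheap from the point of view of every origin that meets it at a lower level.

**Lemma 3.1** *Let $j\le j'$ belong to the same epoch. If $p_j(s,e)>0$ and $p_{j'}(s',e)>0$, then $0<S(s')\le e^4W\,S(s)$.*

**Proof:** Condition 2 gives $\operatorname{dist}(s,s')\le2L^3\Gamma^{j'}\le\Gamma^{j'+a-9}$. By Lemma 2.2(d), $\varphi_i(s')\le e^4\varphi_i(s)$ for all $i\ge j'+a$. Condition 1 now gives $S(s')/W<S_{j'+a}(s')\le e^4S(s)$. The strict inequality also implies $S(s')>0$. ∎

### Borrowing a trunk

Consider a window with end $k$. An edge $e$ is *open* for this window if $\sum_{j'\ge k}\rho_{j'}(e)\ge WN$, where the sum runs over the levels of the same epoch. Otherwise it is *closed*.

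Fix a block of this window, with end $i$, and put

$$X(s)=\sum_{e\text{ open}}\ell_e\sum_{j\text{ in the block}}p_j(s,e).$$

Call $s$ a *candidate* if $f(s)>0$, the block is smooth at $s$, and $X(s)>S(s)/W^3$. A candidate proposes a random triple $(\pi,u,u')$ as follows.

1. It draws an open edge $e$, with probability proportional to the contribution of $e$ to $X(s)$.
2. It draws $(s',j',\pi)$, where $j'\ge k$ lies in the epoch and the level-$j'$ core of $\pi$ contains $e$. The probabilities are proportional to
$$\zeta(s',j',\pi)=f(s')\Pr[\text{the level-}j'\text{ link of }s'\text{ is regular, with trunk }\pi].$$
Because $e$ is open, these weights sum to at least $WN$.
3. The path $\pi$ has a non-empty core, so it has at least $\Gamma^k$ edges. Fix two stretches of $\pi$, of $\Gamma^i$ and $\Gamma^k$ consecutive nodes, that contain the same endpoint of $e$. Draw $u$ from the first and $u'$ from the second, uniformly and independently.

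The nodes $u$ and $u'$ are at most $2\Gamma^k$ apart along $\pi$. Conditions 1 and 2 for regular links give $\operatorname{dist}(s,u)\le2\Gamma^i$.

The proposal of one candidate may be very concentrated, so we pool the proposals of nearby candidates. As long as there is a node $v$ for which the ungrouped candidates within distance $\Gamma^i$ of $v$ have total $f$-value at least

$$\frac{\operatorname{vol}(v,5\Gamma^i)}{\theta\,\Gamma^i}, \tag{11}$$

make these candidates a *group* with centre $v$. The candidates that remain at the end are *left over*.

The *shortcut* of a member $s$ of a group is drawn as follows. Choose a member of the group with probability proportional to $f$, and draw its proposal $(\pi,u,u')$, independently of the hubs of $s$. Then follow $\sigma(w_i,u)$, the part of $\pi$ from $u$ to $u'$, and $\sigma(u',w_k)$. Note that

$$\operatorname{dist}(s,u)\le4\Gamma^i,\qquad\operatorname{dist}(s,u')\le6\Gamma^k. \tag{12}$$

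The *blind version* of the shortcut considers all triples $(\pi,u,u')$ such that $\operatorname{dist}(s,u)\le4\Gamma^i$ and $u,u'$ are nodes of $\pi$ at most $2\Gamma^k$ apart along it. It draws one with probability proportional to $\nu(\pi)$. If no triple has positive weight, it uses $\sigma(w_i,w_k)$. This version does not depend on $d$ or $\ell$.

**Lemma 3.2** *Suppose that, for every block, each path counted in $f$ whose origin belongs to a group draws a shortcut. The total price of all these shortcuts is affordable. Moreover, any triple is at most $\theta$ times as likely in a shortcut as in its blind version.*

**Proof:** Fix a block. Let $\mathcal A$ be the sum of the proposal distributions of its candidates, weighted by $f$. Pooling preserves this sum within each group, so $\mathcal A$ dominates the measure of the triples that are used.

Fix $(s',j',\pi)$ with $j'\ge k$ and $\zeta(s',j',\pi)>0$, and let $e$ be an open edge in the core of $\pi$. By Lemma 3.1, each candidate $s$ that can draw $e$ has $X(s)>S(s')/(e^4W^4)$. By (10), the mass that draws $e$ in step 1 is at most

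$$\ell_e\cdot N\Gamma^{15}\cdot\frac{e^4W^4}{S(s')}.$$

A fraction at most $\zeta(s',j',\pi)/(WN)$ of this mass draws $(s',j',\pi)$ in step 2. Sum over the core, whose price is at most $S(s')/W^9$. The mass that draws $(s',j',\pi)$ is at most

$$e^4\Gamma^{15}W^{-6}\zeta(s',j',\pi)\le W^{-5}\zeta(s',j',\pi).$$

Now sum over $s'$ and $j'$, using Lemma 2.2(c). Together with step 3, this gives the following bounds on $\mathcal A$ and its marginals:

$$\mathcal A(\pi)\le\frac{\nu(\pi)}{W^5},\quad
\mathcal A(\pi,u,u')\le\frac{\nu(\pi)}{W^5\Gamma^{i+k}},\quad
\mathcal A(u)\le\frac{\omega(u)}{W^5\Gamma^i},\quad
\mathcal A(u')\le\frac{\omega(u')}{W^5\Gamma^k}. \tag{13}$$

By the first bound, the middle parts of the shortcuts, over all blocks, put on each edge at most $W^{-2}$ times the load of $\nu$. Their price is therefore affordable.

By (2) and (12), the law of $w_i$ is at most $e^{12}$ times the law of a level-$i$ hub of $u$. By (5), such a hub has mean distance at most $\Gamma^{i+1}g_i(u)$ from $u$. The same statements hold for $w_k$ and $u'$. So the last two bounds in (13) dominate the outer parts by a fixed measure of size

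$$O(\Gamma W^{-5})\sum_u\omega(u)\big(g_i(u)+g_k(u)\big).$$

Each level congruent to $\kappa$ occurs at most once as $i$ and at most $W$ times as $k$. By (9), these sizes sum to $O(\Gamma^{13}LM/W)$. This proves the first claim.

Let $s$ belong to a group with centre $v$. By (11) and (13), its shortcut uses a given triple with probability at most

$$\frac{\theta\,\nu(\pi)}{W^5\,\Gamma^k\operatorname{vol}(v,5\Gamma^i)}.$$

Every triple that it can use is available to the blind version. The normalizing constant of that version is at most $5\Gamma^k\operatorname{vol}(s,4\Gamma^i)\le5\Gamma^k\operatorname{vol}(v,5\Gamma^i)$. The ratio of the probabilities is thus at most $5W^{-5}\theta\le\theta$. ∎

**Lemma 3.3** *Over all paths of $\mathcal Q$ and their complete epochs, the following cores have affordable total price: the cores of the minor links, and the cores of the regular links in blocks that are smooth at the origin and in which the origin belongs to no group.*

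**Proof:** We divide the price into four parts.

*Minor links.* By definition, their cores have expected price at most $S(s)/W$ per epoch. By Lemma 2.2(c), the sum of $f(s)S(s)$ over all nodes and epochs is at most $\operatorname{load}(\nu)\cdot\ell$. The measure $\nu/W$ has size at most $LM/\Gamma^4$.

*Closed edges of regular cores.* Fix an edge and an epoch, and take the first window for which the edge is closed. By (10), the regular cores of that window put flow at most $\Gamma^{15}WN$ on the edge. All later windows of the epoch together put less than $WN$ on it. Over all epochs, the flow is at most $2\Gamma^{15}W^2N\le4L/\Gamma$ per edge.

*Open edges, when the origin is not a candidate.* The expected price in such a block is $X(s)\le S(s)/W^3$. An epoch has $W^2$ blocks, so the estimate for minor links applies again.

*Open edges, when the origin is left over.* Let $s$ be left over in a block with end $i$, and let $j$ be an inner level of that block. Lemma 2.2(d) gives $\varphi_j(s)\le e^4\varphi_j(u)$ for every $u$ within distance $\Gamma^{i-N}$ of $s$. For such $u$, smoothness gives $\operatorname{vol}(u,5\Gamma^i)\le\theta\operatorname{vol}(s,\Gamma^{i-N})$. Averaging with the weights $\omega$,

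$$\varphi_j(s)\le e^4\theta\sum_{u:\ \operatorname{dist}(s,u)\le\Gamma^{i-N}}\frac{\omega(u)\varphi_j(u)}{\operatorname{vol}(u,5\Gamma^i)}.$$

The grouping has stopped, so the left-over candidates near each $u$ fall short of the threshold (11). Since $i\ge j+a$, it follows that

$$\sum_{s\text{ left over}}f(s)\varphi_j(s)\le e^4\Gamma^{-i}\sum_u\omega(u)\varphi_j(u)\le e^4L^{-4}\Gamma^{-j}\sum_u\omega(u)\varphi_j(u).$$

Replacing cores by whole trunks bounds the right-hand side by the price of a fixed measure. By Lemma 2.2(e) and (4), the sizes of these measures, over all $j$, sum to $O(L^{-4}\cdot\Gamma^2L\cdot\Gamma^{12}LM)=O(M)$. ∎

## 4. The gap to dynamic routing

We can now assemble the distributions.

**Proof of Proposition 1.1:** A *plan* consists of a set $A\subseteq\{0,\dots,J-1\}$ and at most one selected block in each window. It is *small* if $|A|\le L/\Gamma^5$. The number of small plans is at most

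$$(L+1)^{L/\Gamma^5}(W+1)^{W^2}=e^{O(L/\Gamma)}.$$

Given hubs $w_0,\dots,w_\tau$, a plan prescribes a walk from the origin $s$ to $w_\tau$. The walk starts with $\sigma(s,w_0)$. If a window with end $k\le\tau$ has a selected block with end $i$, the walk goes from $w_i$ to $w_k$ by a shortcut, which is a closed walk when $i=k$. At each remaining level $j<\tau$, it uses a guided link if $j\in A$ and the standard link otherwise.

*The blind experiment.* To sample from $\mathcal B_{st}$, draw $\tau$ uniformly from $\{0,\dots,J\}$. Draw the common radii, and then the hubs and standard links of both $s$ and $t$. Draw a uniform small plan for each of the two nodes, and join the two prescribed walks by a top link. Use the blind version of every guided link, of every shortcut and of the top link. This distribution does not depend on $d$ or $\ell$.

*The informed experiment.* Let $Q$ be a flow path between $s$ and $t$. Take $\tau=\tau(Q)$, and draw radii, hubs and standard links as above. For each orientation of $Q$, define a plan as follows.

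- In every window of a complete epoch, select the first block in which the origin belongs to a group, if there is one.
- Put every level $j<\tau$ into $A$, except when all of the following hold: $j$ lies in a complete epoch, its block is smooth at the origin and is not selected, and its standard link is minor or regular.

Use the true guided links, shortcuts and top link, drawn with fresh randomness. Let $C_Q$ be the expected price of the resulting walk.

Every standard link that is used is minor or regular, and in particular tame. It lies in a smooth block that is neither selected nor preceded by a selected block of its window. So the origin belongs to no group of that block. Lemmas 2.1, 2.2(a), 3.2 and 3.3 therefore cover all parts of the walk. They bound the price of their links whether or not those links are used, so the dependence of the plan on the trunks does no harm. Hence $\sum_Qf_QC_Q$, taken over the unoriented flow paths, is affordable.

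*The informed plans are usually small.* For one orientation, the expected number of levels that enter $A$ for each reason is bounded as follows.

| Reason | Bound |
|---|---|
| outside the complete epochs | $N+W^2N\le4L/W$ |
| in a selected block | $W^2N\le2L/W$ |
| in a block that is not smooth | $4L/\Gamma^6$ |
| not tame | $11L/\Gamma^6$ |
| not inner | $2aW^3$ |
| $S_j(s)>S(s)/W\ge S_{j+a}(s)$ | $aW$ |
| trunk not within distance $L^3\Gamma^j$ | $1$ |
| core price above $S(s)/W^9$ | $W^{10}$ |

For the third line, the intervals $[\Gamma^{i-N},6\Gamma^i]$ overlap at most twice, and $1\le\operatorname{vol}\le e^{2L}$. So at most $4L/(\Gamma^6N)$ blocks are not smooth. The fourth line follows from (4), and the sixth from the monotonicity of $S_j$. The last two follow from Markov's inequality, using Lemma 2.2(e) and the definition of $S(s)$ respectively.

Since $W^{10}=\Gamma^{160}$ and $L\ge\Gamma^{200}$, the mean of $|A|$ is $O(L/\Gamma^6)$. Both plans are therefore small with probability at least $3/4$. With probability at least $1/2$, both are small and the walk has price at most $4C_Q$.

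*Comparison.* An outcome of either experiment records $\tau$, the radii, the hubs, the standard links, the two plans, and the sequences and triples used in the guided links and shortcuts. Given $\tau$, the radii, hubs and standard links have the same law in both experiments. By Lemmas 2.1 and 3.2, the informed probability of an outcome with two small plans exceeds its blind probability by a factor of at most

$$(J+1)\cdot e^{O(L/\Gamma)}\cdot\big(e^{3\Gamma^4}\big)^{2L/\Gamma^5+1}\cdot\theta^{2W^2}=e^{O(L/\Gamma)}.$$

The four factors account for $\tau$, the plans, the guided and top links, and the shortcuts.

The blind walk thus has price at most $4C_Q$ with probability at least $p=e^{-O(L/\Gamma)}=\exp(-O(L^{199/200}))$. In other words, $q(\mathcal B_{st},p,\ell)\le4C_Q$ for every flow path $Q$ between $s$ and $t$. Multiplying by $f_Q$ and summing proves (1).

Finally, the gradients in the application of (F3) are polynomially bounded in $M$. So each $\Pi_j$, each $\nu_j$ and each dominating measure is an explicit sum of polynomially many terms. The vector $\Lambda$ can therefore be computed, and the blind experiment performed, in polynomial time. ∎

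**Theorem 4.1** *Let $G$ be a connected simple undirected network with $n\ge3$ nodes, $m$ edges and arbitrary positive capacities $x$. There are lists of at most*

$$m\cdot\exp\big(O(\log^{199/200}n)\big)=m\cdot n^{o(1)}$$

*paths per pair that are $O(\log n/\log\log n)$-competitive. Given $G$ and $x$, a randomized algorithm finds such lists with probability at least $1-1/n$, in polynomial time in the real-number model.*

**Proof:** *Unit capacities.* First let $G'$ be a connected loopless multigraph with $m'\le n^{15}$ edges of capacity one. Choose a sufficiently large integer $L=\Theta(\log n)$ with $\ln(4n^{15}L^2)\le L$.

Given a probability vector $b$ on the edges, replace each edge $e$ by a path of $L^2(1+\lfloor m'b_e\rfloor)$ edges. The resulting graph has $M\le2m'L^2$ edges, so Proposition 1.1 applies. Every walk between terminals contains a simple path with the same ends, and this corresponds to a path of $G'$. We obtain distributions $\mathcal B_{st}^b$ on paths of $G'$.

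Let $\Lambda_e^b$ be the average of $\Lambda$ along the path that replaces $e$. Spreading each price $\ell_e$ evenly along that path shows that (1) holds in $G'$ for $\mathcal B^b$ and $\Lambda^b$. Furthermore,

$$b\cdot\Lambda^b\le\frac{\sum_e\Lambda_e}{m'L^2}=O(L/\log L).$$

Apply (F3) to $F_b(b')=b'\cdot\Lambda^b$. This gives $b_1,\dots,b_T$ such that the average of the vectors $\Lambda^{b_i}$ is at most $\alpha=O(L/\log L)$ on every edge.

Let $\mathcal B_{st}$ be the uniform mixture of the distributions $\mathcal B_{st}^{b_i}$. At least half of the numbers $q(\mathcal B_{st}^{b_i},p,\ell)$ are at most twice their average. So, for every routable $d$ and every $\ell$,

$$\sum_{(s,t)}d_{st}\,q(\mathcal B_{st},p/2,\ell)\le2\alpha\sum_e\ell_e. \tag{14}$$

*Arbitrary capacities.* Put $U=n^4$. Let $\beta_{st}$ be the maximum, over all $s$–$t$ paths, of the smallest capacity on the path. The pair has *class* $k\in\mathbb Z$ if $U^k\le\beta_{st}<U^{k+1}$.

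Let $d$ be routable in $x$. The edges of capacity at most $\beta_{st}$ separate $s$ from $t$, so $d_{st}\le m\beta_{st}$. The total demand of class $k$ is therefore at most $U^{k+2}$.

Route this class along simple paths within $x$. At most $mU^{k-1}\le U^k$ units use an edge of capacity below $U^{k-1}$. Move these units to paths whose edges all have capacity at least $U^k$. The class now uses only edges with $x_e\ge U^{k-1}$, and puts at most $2\min\{x_e,U^{k+2}\}$ on each of them.

Form $G_k$ by replacing each such edge with $\lceil2\min\{x_e,U^{k+2}\}/U^{k-1}\rceil$ parallel edges of capacity $U^{k-1}$, and deleting the other edges. This graph has at most $n^{15}$ edges and does not depend on $d$. After scaling, apply (14) in its components, giving parallel edges the price of the original edge. This defines $\mathcal B_{st}$ for the pairs of class $k$, and

$$\sum_{(s,t)\text{ of class }k}d_{st}\,q(\mathcal B_{st},p/2,\ell)\le6\alpha\sum_{e:\ x_e\ge U^{k-1}}\min\{x_e,U^{k+2}\}\,\ell_e.$$

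For a fixed edge, the three largest admissible values of $k$ contribute at most $x_e$ each to the sum of the minima. The others form a geometric series of sum at most $2x_e$. Hence

$$\sum_{(s,t)}d_{st}\,q(\mathcal B_{st},p/2,\ell)\le30\alpha\,x\cdot\ell. \tag{15}$$

*Sampling.* Identify paths with their incidence vectors in $\mathbb R^m$. For each pair, draw $O\big(p^{-1}(m\log(4/p)+\log n)\big)$ paths from $\mathcal B_{st}$, which is within the stated bound. Apply (F2) with $\varepsilon=n^{-3}$. With probability at least $1-1/n$, every list contains, for every $\ell$, a path of price at most $q(\mathcal B_{st},p/2,\ell)$. By (15) and (F1), the lists are then $30\alpha$-competitive.

There are at most $n^2$ non-empty classes, and every step takes polynomial time. ∎

The lower bound of [10] states that there is an infinite family of undirected networks on which lists of polynomial size have competitive ratio $\Omega(\log n/\log\log n)$. Combining it with Theorem 4.1 gives the following.

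**Corollary 4.1** *For every fixed $C>2$, the best competitive ratio achievable with $n^C$ paths per pair is $\Theta(\log n/\log\log n)$, in the worst case over undirected networks with $n$ nodes.*

The number of paths in Theorem 4.1 is optimal in the worst case, up to the factor $n^{o(1)}$. If $s$ and $t$ are joined by $m/2$ disjoint paths of two unit edges, an $\alpha$-competitive list must contain at least $m/(2\alpha)$ of them.

**Corollary 4.2** *Fix $C>2$ and let $h=\lceil n^C\rceil$. Over undirected networks with $n$ nodes, non-negative costs and demand polytopes, the worst-case ratio between the optimal cost of $(h\text{-}PRND)$ and that of dynamic routing is $\Theta(\log n/\log\log n)$.*

**Proof:** For the upper bound, take an optimal dynamic capacity vector and apply Theorem 4.1 to the components of its support. Components with fewer than three nodes are trivial, and pairs in different components have zero demand.

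For the lower bound, take a network from [10], with positive capacities $x$, and let $\mathcal D$ consist of all demands routable in $x$. Suppose that for every cost vector $c$ there is a solution of $(h\text{-}PRND)$ of cost at most $\alpha\,c\cdot x$. By the separation theorem, some convex combination of feasible capacity vectors is at most $2\alpha x$. By Carathéodory's theorem, $m+1$ of these vectors suffice.

Decompose their templates into paths, and split each demand among the $m+1$ solutions according to the convex combination. This gives $2\alpha$-competitive lists of at most $(m+1)mh$ paths per pair. By [10], $\alpha=\Omega(\log n/\log\log n)$. ∎

## 5. Conclusions and future research

In undirected networks, polynomially many templates per pair reduce the worst-case gap to dynamic routing from $\Theta(\log n)$ to $\Theta(\log n/\log\log n)$. This holds both for congestion and for installation cost. The result is asymptotic, and the constants in the proof are very large.

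Three questions remain. First, about $m$ templates are needed when each is a single path, but fractional templates escape this obstruction, and $n^{o(1)}$ of them might suffice. Second, Corollary 4.2 builds its lists from optimal dynamic capacities, so it is not an approximation algorithm for the design problem. It would be useful to obtain such lists from the costs alone. Third, hubs and shortcuts rely on travelling along edges in both directions, so directed networks call for different methods.
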